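# Learning over Self-Ordered Sequences of Items: the Critical Number of Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

SAROS trains a recommender on blocks, each made of a run of skipped items and the run of clicks that follows it. To resist bots, it uses at most $B$ blocks per user. We ask how small $B$ can be when the system learns a score for each of $n$ items and displays them in the order of these scores. For independent clicks with evenly spread probabilities $p_i$, the critical value is $V=\sum_i p_i(1-p_i)$, the variance of the number of clicks in a session. If $B\le V-\varepsilon n$, a constant fraction of the catalogue stays where random initialization put it, for an exponentially long time. If $B\ge V+2\sqrt{n\log n}$, the scores collapse, yet the displayed list becomes sorted at a resolution of exactly $\sqrt n$ positions, up to constants, in polynomial time. The second result holds from any initial order and needs no randomized display. It also holds under unknown, slowly varying position bias, with $V$ replaced by its maximum over lists.

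## 1 Introduction

A deployed recommender learns from lists that it has ordered itself. Burashnikova et al. (2020) introduced two variants of the block algorithm SAROS, one of which limits the number of blocks per user. They observe that this limit shifts the items that users see. Their convergence theorems, however, assume that the display does not depend on the model, and they set the limit empirically.

Closing the loop raises two difficulties. First, each clicked item in a block lies below the skipped items with which it is compared, so every update opposes the current ranking. Second, a badly ordered list generates more blocks than a well ordered one. The cap therefore cuts honest sessions shortest when the model is poor.

This paper determines when the algorithm overcomes both difficulties.

- We locate the critical cap. Below it, the end of the initial list is frozen (Theorem 1). Slightly above it, the list sorts itself, even if the cap initially cuts off a constant fraction of almost every session (Theorem 2).
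- We find the resolution of this sorting. For $\ell\gg\sqrt n$, deleting $o(n)$ items removes all inversions spanning $\ell$ positions or more. For $\ell\ll\sqrt n$, all but $o(n)$ items must be deleted.
- We show that blocks matter. Comparing each click with all the skips above it leaves a constant fraction of the pairs inverted.

Section 2 reviews earlier work. Section 3 gives the model, the theorems and their proofs. Section 4 discusses the choice of $B$ and other update rules, and Section 5 lists what remains open.

## 2 Related work

SAROS was analysed for convex losses by Burashnikova et al. (2019) and for non-convex losses by Burashnikova et al. (2020, 2022). These analyses take the displayed items to come from a fixed distribution. We know of no published guarantee when the algorithm chooses the order, with or without a cap.

Preferring a click to the skips above it goes back to Joachims (2002). Such preferences are known to push the model towards reversing the displayed ranking (Radlinski and Joachims, 2006; Joachims et al., 2017). The closest dynamical result is that of Raman et al. (2013), who show that a preference perceptron can be unstable and repair it by perturbing the display. Other remedies use propensity weights (Joachims et al., 2017; Oosterhuis and de Rijke, 2021) or explicit exploration (Zoghi et al., 2017). Exploration can identify the exact order. Our question is what the block rule achieves with none of these devices.

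The scores will behave like particles with rank-dependent drifts, as in Atlas models (Pal and Pitman, 2008; Ichiba et al., 2011). Here the drift of a particle also depends on who its neighbours are, so the explicit stationary laws of those models are unavailable. We borrow three ideas from elsewhere:

- the entropy inequality for monotone schemes of Crandall and Majda (1980);
- the self-improving integrability argument of Gehring (1973), which we apply to an isotonic projection (Barlow et al., 1972);
- the counting argument used in sortedness testing by Ergün et al. (2000).

Our measure of near-sortedness is that of Ben-Moshe et al. (2011).

## 3 Framework and Problem Setting

Items are labelled $1,\dots,n$ from best to worst, and the labels are unknown to the algorithm. A list is a permutation $\pi$, with item $\pi_k$ at position $k$. Table 1 collects the notation.

| Symbol | Meaning |
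|---|---|
| $P(i,k)$ | Probability that item $i$ is clicked at position $k$ |
| $q_k=P(\pi_k,k)$ | Click probability at position $k$ |
| $y_k\in\{0,1\}$ | Click at position $k$ |
| $s_i$ | Score of item $i$ |
| $\eta,\ T,\ B$ | Step size, number of sessions, cap on blocks |

*Table 1: Notation.*

### 3.1 Learning Objective

Given the past and the list, the clicks $y_k$ are independent with means $q_k$. The goal is to display the items in the right order.

An *inversion* is a pair of positions $k<m$ with $\pi_k>\pi_m$, and its *length* is $m-k$. Let $\mathrm{Inv}(\pi)$ be the number of inversions. Let $\mathrm{Del}_\ell(\pi)$ be the least size of a set of positions that meets every inversion of length at least $\ell$.

### 3.2 Algorithm SAROS in closed loop

We consider users who share a fixed unit user vector, and we train the item vectors on the unregularized logistic loss. Only the scores then matter. In each session the items are displayed by decreasing score, with ties broken arbitrarily.

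A *block* is a maximal run $\mathrm N$ of skipped items followed by a maximal run $\Pi$ of clicked items. For each of the first $B\ge1$ blocks, the algorithm takes a gradient step of size $\eta$ on

$$\frac1{|\mathrm N||\Pi|}\sum_{i\in\Pi}\sum_{j\in\mathrm N}\log\big(1+e^{-(s_i-s_j)}\big).$$

Thus, with $\sigma(u)=1/(1+e^{-u})$, each $j\in\mathrm N$ hands to each $i\in\Pi$ the amount

$$\eta\,\sigma(s_j-s_i)/(|\mathrm N||\Pi|). \tag{1}$$

This follows the pseudo-code of $\mathrm{SAROS}_b$, with the lower threshold switched off.

### 3.3 Convergence analysis

**Assumption 1.** For some $\delta\in(0,1/2)$ and all admissible $i,k$:

1. $\delta\le P(i,k)\le1-\delta$;
2. $\delta/n\le P(i,k)-P(i+1,k)\le1/(\delta n)$;
3. $|P(i,k)-P(i,k+1)|\le1/(\delta n)$.

The second condition spreads the qualities evenly. The third allows position to matter more than quality. For example, with $P(i,k)=(1-\frac i{4n})(\frac34-\frac k{2n})$, even the reversed list has decreasing click rates.

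Let $V_{\min}$ and $V_{\max}$ be the extreme values of $\sum_kq_k(1-q_k)$ over all lists. Without position bias, that is, when $P(i,k)=p_i$, both equal $V=\sum_ip_i(1-p_i)$.

Blocks correspond to *ascents*, the adjacent pairs with $(y_k,y_{k+1})=(0,1)$. The expected number of ascents in the first $m$ positions is $\mu_m=\sum_{k<m}(1-q_k)q_{k+1}$. Expanding the squares gives

$$\Big|\mu_m-\sum_{k\le m}q_k(1-q_k)-\frac12\sum_{k<m}(q_{k+1}-q_k)^2\Big|\le\frac12. \tag{2}$$

Changing one click changes the number of ascents by at most one. By the bounded differences inequality (McDiarmid, 1989), a deviation of $h$ or more from $\mu_m$ in a given direction has probability at most $e^{-2h^2/n}$.

We begin with caps that are too small.

**Theorem 1.** *Let $B\le V_{\min}-h$ for an integer $h\ge2$, and let the initial scores be independent and uniform on $[-1,1]$. With probability at least $1-2n^2\eta-Te^{-h^2/(2n)}$, the last $h$ items of the initial list keep their positions during all $T$ sessions.*

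*Proof.* By (2), every list has $\mu_{n-h}\ge V_{\min}-h/4-1/2\ge B+h/2$. So, except with probability $Te^{-h^2/(2n)}$, no update reaches the last $h$ positions. Except with probability $2n^2\eta$, the initial scores are pairwise at least $4\eta$ apart. Assume both events.

It suffices to show that the least score of the other $n-h$ items never falls below its initial value. Let $\Sigma_k$ be the sum of their $k$ largest scores, and let $\Sigma^0_k$ be its initial value. We prove by induction on time that $\Sigma_k\le\Sigma_k^0$ for all $k$.

Take $k$ of these items, $j$ of which lie outside the first $k$ positions. Their total score is at most

$$\min\{\Sigma_k,\ \Sigma_{k-j}+\Sigma_{k+j}-\Sigma_k\}\le\tfrac12(\Sigma^0_{k-j}+\Sigma^0_{k+j})\le\Sigma^0_k-2\eta j^2.$$

An update moves score only down the list and changes each score by at most $\eta$. Their total therefore grows by at most $2\eta j$, which completes the induction. Since $\Sigma_{n-h}$ is conserved, the case $k=n-h-1$ gives the claim. ∎

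The last $h$ items of the initial list form a random sample in random order. If $h=\lfloor\varepsilon n\rfloor$, $\eta\le n^{-3}$ and $T\le e^{\varepsilon^2n/4}$, every session therefore has $\mathbb E\,\mathrm{Inv}\ge(\varepsilon^2/4-o(1))n^2$.

Our main result describes the other side of the threshold. From now on, $c,C>0$ denote constants that depend only on $\delta$ and may change from line to line.

**Theorem 2.** *Under Assumption 1, there are $\gamma>0$ and $n_0$, depending only on $\delta$, with the following property. Let $n\ge n_0$ and*

$$B\ge V_{\max}+2\sqrt{n\log n},\qquad \eta\le n^{-3},\qquad T\ge\eta^{-2}.$$

*Start from any scores in $[-1,1]$, and consider a uniformly random session among the first $T$. For every integer $\ell=\lambda\sqrt n\ge1$,*

$$1-C\lambda^{1/3}\ \le\ \frac1n\,\mathbb E\,\mathrm{Del}_\ell(\pi)\ \le\ C\lambda^{-\gamma}.$$

*Moreover, $cn^{3/2}\le\mathbb E\,\mathrm{Inv}(\pi)\le Cn^{2-\gamma}$, and for every $z>0$,*

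$$\mathbb P\big(\max_is_i-\min_is_i\ge z\eta n\big)\le C/z+C/\sqrt n.$$

This includes the step size $\eta=1/\sqrt T$ for all $T\ge n^6$. Heuristically, an item displaced by $D$ positions feels a restoring drift of order $D/n$ against noise of order one, which suggests $D\approx\sqrt n$. That reasoning presumes that the rest of the list is already sorted, and the proof has to establish this.

*Proof.* We proceed in eight steps. Put $\beta=1-\delta$ and

$$d_k=\frac{|\pi_{k+1}-\pi_k|}n\ge\frac1n,\qquad d_*=\max_kd_k,\qquad \epsilon_k=\sum_{j=1}^{n-1}\beta^{|j-k|}d_j.$$

Then $\epsilon_k\le Cd_*$ and $\sum_k\epsilon_k\le C\sum_kd_k$. Assumption 1 gives $|q_{k+1}-q_k|\le Cd_k$.

#### Step 1. The increments of the block rule

Let $y\in\{0,1\}^{\mathbb Z}$. Suppose that the maximal run containing $k$ has $\alpha$ sites at or before $k$ and $\alpha'$ sites after it. Define

$$g_k=\frac{2y_k-1}{\alpha+\alpha'},\qquad f_k=\begin{cases}\alpha/(\alpha+\alpha')&\text{if }y_k=0,\\ \alpha'/(\alpha+\alpha')&\text{if }y_k=1.\end{cases}$$

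Then $g_k=f_{k-1}-f_k$ and $0\le f_k\le1$.

For an actual session, pad the clicks with ones at positions $k\le0$ and zeros at positions $k>n$. Set $f=g=0$ on the two infinite runs. Then $f_0=f_n=0$, and $g$ is the uncapped update (1) with $\eta\sigma$ replaced by $1$.

Write $\mathbb E_y$ for the expectation over the clicks of one session, and let $G_k=\mathbb E_yg_k$. Prescribing at most four clicks shows that

$$\mathbb E_yf_k\ge\delta^2\ \ (1\le k<n),\qquad \mathbb E_yg_k^2\ge\delta^3,\qquad \mathbb E_y(g_k-g_m)^2\ge\delta^4\ \ (k<m). \tag{3}$$

For the last bound, take $(y_{k-1},y_k,y_{k+1})=(1,0,1)$ and $y_m=1$.

For $q\in[\delta,1-\delta]^{\mathbb Z}$, let $\tilde F_k(q)$ and $\tilde G_k(q)$ be the means of $f_k$ and $g_k$ under independent clicks on all of $\mathbb Z$.

**Lemma 1.**

1. *$\tilde F_k$ is nondecreasing in $q_j$ for $j>k$. $\tilde G_k$ is nonincreasing in $q_j$ for $j\ne k$, and $\partial\tilde G_k/\partial q_{k+1}\le-\delta^2/2$.*
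2. *$|\tilde F_k(q)-\frac12|\le C\sum_j\beta^{|j-k|}|q_{j+1}-q_j|$.*
3. *If $q$ extends $(q_1,\dots,q_n)$, then $-\beta^{k-1}-\beta^{n-k}\le G_k-\tilde G_k(q)\le\beta^{n-k}$.*

*Proof.* Raising $y_j$ can only lengthen a run of ones or shorten a run of zeros. This gives both monotonicities. When $(y_{k-1},y_k)=(1,0)$, raising $y_{k+1}$ lowers $g_k$ by at least $1/2$. This gives the derivative bound.

Reflection about $k+\frac12$ turns $f_k$ into $1-f_k$, so $\tilde F_k=\frac12$ for constant $q$. The click $y_j$ influences $f_k$ only if all clicks strictly between $j$ and $k+\frac12$ agree. Hence $|\partial\tilde F_k/\partial q_j|\le C\beta^{|j-k|}$. Comparing $q$ with the constant $q_k$ proves part 2.

Padding with ones on the left can only lower $g_k$, and it matters only if $y_1=\dots=y_k$. Padding on the right matters only if $y_k=\dots=y_n$. Each changes $g_k$ by at most $1$, which proves part 3. ∎

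The value $\frac12$ in part 2 does not depend on the click rate. This is the key effect of the normalization $1/(|\mathrm N||\Pi|)$.

#### Step 2. Worse items gain almost nothing on any interval

For a label $a$, let $J_a$ count the indices $k$ such that $a$ lies in the closed interval between $\pi_k$ and $\pi_{k+1}$. For those $k$, put

$$D_k(a)=\tfrac1n\min\{|a-\pi_k|,\,|a-\pi_{k+1}|\}.$$

Put $D_k(a)=0$ for all other $k$, including $0$ and $n$. Note that $\sum_aJ_a\le2n\sum_kd_k$ and $\sum_aD_k(a)\ge(nd_k^2-1/n)/4$.

**Lemma 2.** *For every label $a$ and $1\le l\le m\le n$,*

$$\sum_{k=l}^m\mathbf 1_{\pi_k\ge a}\,G_k\le C\Big(\epsilon_l\mathbf 1_{l>1}+\epsilon_m+\beta^m+\beta^{n-m}+\frac{1+J_a}n\Big)-c\sum_{k=l}^mD_k(a), \tag{4}$$

$$-\sum_{k=l}^m\mathbf 1_{\pi_k\le a}\,G_k\le C\Big(\epsilon_m\mathbf 1_{m<n}+\epsilon_l+\beta^l+\beta^{n-l}+\frac{1+J_a}n\Big)-c\sum_{k=l-1}^{m-1}D_k(a). \tag{5}$$

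*In particular, both left-hand sides are at most $C$.*

*Proof.* Let $q^0_k=P(a,k)$ and $q^1_k=\min(q_k,q^0_k)$. Extend both to $\mathbb Z$ by repeating their end values, except that if $l=1$ we set $q^1_j=q^0_1$ for $j\le0$. In either case $q^1\le q^0$. Extend $q$ by $q^1$.

We apply parts 1 and 3 of Lemma 1 with the lower bound in Assumption 1.2. If $\pi_k\ge a$, then $q^1_k=q_k$ and $q^1\le q$, so

$$G_k\le\tilde G_k(q^1)+\beta^{n-k}-cD_k(a).$$

If $\pi_k<a$, then $q^1_k=q^0_k$, so

$$0\le\tilde G_k(q^1)-\tilde G_k(q^0)-cD_k(a).$$

Sum these inequalities over $l\le k\le m$. The terms $\tilde G_k(q^0)$ telescope on at most $1+J_a$ intervals. Each interval contributes $O(1/n)$, because $\tilde F_k(q^0)=\frac12+O(1/n)$.

The terms $\tilde G_k(q^1)$ sum to $\tilde F_{l-1}(q^1)-\tilde F_m(q^1)$. Since $|q^1_{j+1}-q^1_j|\le Cd_j$ for $1\le j<n$, we have $\tilde F_m(q^1)\ge\frac12-C(\epsilon_m+\beta^m)$. If $l>1$, we also have $\tilde F_{l-1}(q^1)\le\frac12+C\epsilon_l$. If $l=1$, monotonicity gives $\tilde F_0(q^1)\le\tilde F_0(q^0)\le\frac12+C/n$. This proves (4).

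Reversing positions and labels and exchanging clicks with skips preserves Assumption 1. It turns $g_k$ into $-g_{n+1-k}$, and (4) into (5). ∎

#### Step 3. The cap and approximate stationarity

Call a list *rough* if $\mu_n>B-\sqrt{n\log n}$, and *smooth* otherwise. Let $\chi$ be the indicator of roughness, and write $\mathbb E^\circ[X]=\mathbb E[(1-\chi)X]$. On a smooth list, the cap is reached with probability at most $n^{-2}$.

On a rough list, let $\tau$ be the last position of the $B$-th block, or $n$ if there is no such block. On a smooth list, let $\tau=n$. Define

$$\hat g_k=g_k\mathbf 1_{\tau\ge k},\qquad \hat f_k=f_k\mathbf 1_{\tau\ge k},\qquad \hat G_k=\mathbb E_y\hat g_k,\qquad w_k=\mathbb P_y(\tau\ge k).$$

Since $f_\tau=0$, we still have $\hat g_k=\hat f_{k-1}-\hat f_k$. We claim that

$$\sum_k|\hat G_k-w_kG_k|+\sum_k|\mathbb E_y\hat g_k^2-w_k\mathbb E_yg_k^2|\le C\chi. \tag{6}$$

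Both sums vanish on a smooth list. On a rough list, let $\xi_j$ be the martingale differences of $g_k$, or of $g_k^2$, as $y_1,y_2,\dots$ are revealed. For $j\le k$ we have $|\xi_j|\le C\beta^{k-j}$, because $y_j$ matters only if $y_{j+1}=\dots=y_k$.

The event $\{\tau\ge k\}$ is determined by $y_1,\dots,y_k$. Hence $\mathbb E_y[\xi_j\mathbf 1_{\tau\ge k}]$ vanishes for $j>k$, and equals $-\mathbb E_y[\xi_j\mathbf 1_{j-1\le\tau<k}]$ for $j\le k$. Each sum in (6) is therefore at most $C\,\mathbb E_y\sum_{j\le\tau+1\le k}\beta^{k-j}\le C$.

Now rescale the scores as $x=2s/\eta$. Put $x_{(k)}=x_{\pi_k}$ and $W=x_{(1)}-x_{(n)}$. Write $x+\hat g$ for the vector in which item $\pi_k$ has received $\hat g_k$, and $x'$ for the true next state.

**Lemma 3.** *We have $\mathbb E^\circ W\le Cn$. If $H$ is $n^2$-Lipschitz for $\|\cdot\|_\infty$, then $|\mathbb E[H(x+\hat g)-H(x)]|\le C$.*

*Proof.* Let $Q=\sum(x_j-x_i)/(|\mathrm N||\Pi|)$, summed over the pairs $j\in\mathrm N$, $i\in\Pi$ used in the session. Every such pair has $x_j\ge x_i$, so

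$$1\le2\sigma(s_j-s_i)\le\min\{2,\ 1+\eta(x_j-x_i)/4\}. \tag{7}$$

It follows that $\|x'\|_2^2\le\|x\|_2^2-2Q+4n$. The initial state satisfies $\|x^0\|_2^2\le4nT$. Summing over sessions gives $\mathbb EQ\le4n$, and $\mathbb E\|x^T\|_2^2\le8nT$ for the final state.

By summation by parts, $Q=\sum f_k(x_{(k)}-x_{(k+1)})$, summed over the positions in the used blocks. On a smooth list, (3) thus gives $\mathbb E_yQ\ge(\delta^2-n^{-2})W$. This proves the first claim.

Telescoping over sessions gives $|\mathbb E[H(x')-H(x)]|\le5n^2\sqrt{n/T}\le5$. Finally, (7) gives $\mathbb E\|x'-x-\hat g\|_\infty\le\eta\,\mathbb EQ/4+n^{-2}\le2n^{-2}$. ∎

#### Step 4. Rough lists are rare

The weight $w$ is an average of indicators of intervals $[1,m]$. By (4) and (6),

$$\sum_k\mathbf 1_{\pi_k\ge a}\hat G_k\le C-c\sum_kw_kD_k(a).$$

Summing over $a$ gives $\sum_k\pi_k\hat G_k\le Cn-cn\sum_kw_kd_k^2$. Lemma 3 with $H=\sum_iix_i$ then yields $\mathbb E\sum_kw_kd_k^2\le C$.

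On a rough list, take the largest $m$ with $\mu_m\le B-\sqrt{n\log n}$. Then $w_m\ge1-n^{-2}$ and $\mu_m\ge V_{\max}+\sqrt{n\log n}-1$. By (2), $\sum_kw_kd_k^2\ge c\sqrt n$. Consequently,

$$\mathbb E\chi\le C/\sqrt n,\qquad \mathbb E^\circ\sum_kd_k^2\le C,\qquad \mathbb E^\circ\sum_kd_k\le C\sqrt n. \tag{8}$$

Together with Lemma 3 and Markov's inequality, this proves the claim about the range of the scores.

The bounds (8) say that neighbouring items have similar quality, which is also true of the reversed list. Steps 5–7 establish the global order.

#### Step 5. Scores do not pile up

Let $\nu_k=\#\{m:|x_{(m)}-x_{(k)}|\le2\}$.

**Lemma 4.** *There is $\theta\in(0,1]$, depending only on $\delta$, such that*

$$\mathbb E\sum_kw_k\,\nu_k\min(\nu_k,n^{1/4})^\theta\le Cn.$$

*Proof.* Let $R\ge1$. Until $R$ is fixed, constants do not depend on it. Put $\kappa(u)=e^{-|u|/R}/(2R)$ and

$$\rho(u)=\sum_k\kappa(u-x_{(k)}),\qquad \rho_w(u)=\sum_kw_k\kappa(u-x_{(k)}),\qquad M(u)=\int_{-\infty}^u\rho.$$

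Thus $\int\rho=n$ and $\rho\le n$, and $\rho_w=\rho$ on smooth lists. A superscript $+$ will refer to $x+\hat g$.

*The increment of $M$.* Taylor's formula and summation by parts give $\Delta M:=M^+-M=(A-S)'$, where

$$A(u)=\sum_k\hat g_k^2\int_0^1(1-t)\,\kappa(u-x_{(k)}-t\hat g_k)\,dt,\qquad S(u)=\sum_{k<n}\hat f_k\int_{x_{(k+1)}}^{x_{(k)}}\kappa(u-v)\,dv.$$

We have $|\kappa'|=\kappa/R$ almost everywhere, so a shift by at most $1$ changes $\kappa$ by a factor of at most $e$. Therefore

$$0\le S\le1,\qquad 0\le A\le2\rho,\qquad \rho^+\le e\rho,\qquad |\Delta M|\le(A+1)/R.$$

By (3) and (6), we also have $c\rho_w-\zeta\le\mathbb E_yA\le2\rho_w$ for a function $\zeta\ge0$ with $\int\zeta\le C\chi$.

*The test function.* Fix $K\ge1$. Let $U(u)=\int_0^u(M(v)-Kv)\,dv$, and let $\bar U$ be its least concave majorant. Since $U''=\rho-K$ tends to $-K$ at infinity, the open set $O=\{\bar U>U\}$ is bounded. It contains $\{\rho>K\}$. On each of its components, $\bar U$ is affine and tangent to $U$ at both ends.

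Hence $\varphi=U'-\bar U'$ vanishes outside $O$, and $\varphi'=\rho-K$ on $O$. It follows that $|\varphi|\le n$ and

$$\int_O(\rho-K)=0,\qquad\text{so that}\qquad K|O|\le2\int\rho\,\mathbf 1_{\rho>K/2}. \tag{9}$$

Let $Y=\frac12\|\varphi\|^2$, with the norm and inner product of $L^2(\mathbb R)$. For nonincreasing $\omega$, integration by parts gives $\langle\varphi,\omega\rangle=\int(\bar U-U)\,d\omega\le0$, with equality for $\omega=\bar U'$. Apply this to both states, using $\Delta M=\varphi^+-\varphi+(\bar U^+)'-\bar U'$. We obtain

$$Y^+-Y\le\langle\varphi^+,\Delta M\rangle,\qquad \|\varphi^+-\varphi\|^2\le\langle\varphi^+-\varphi,\Delta M\rangle.$$

The first inequality holds for any two score vectors. Since $\|\Delta M\|_{L^1}$ is at most their $\ell^1$ distance, $Y$ is $n^2$-Lipschitz. The two inequalities and Cauchy–Schwarz give

$$Y^+-Y\le\langle\varphi,\Delta M\rangle+\int_{O\cup O^+}(\Delta M)^2. \tag{10}$$

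*The drift of $Y$.* By (9), $\int_O(K-\rho)_+=\int(\rho-K)_+$. Also, $A\le2K$ wherever $\rho\le K$. Hence

$$\langle\varphi,\Delta M\rangle=-\int_O(\rho-K)(A-S)\le-\int A\,(\rho-K)_++3K\int\rho\,\mathbf 1_{\rho>K}.$$

Next, use $A^2+1\le A^2\mathbf 1_{\rho>K/6}+2K^2$, and apply (9) to both $O$ and $O^+$. This gives

$$\int_{O\cup O^+}(\Delta M)^2\le\frac C{R^2}\int(A+K)\,\rho\,\mathbf 1_{\rho>K/6}.$$

In the two terms containing $K\rho$, replacing $\rho$ by $\rho_w$ costs at most $CKn\chi$. The term in $\zeta$ costs at most $Cn\chi$.

Write $[\![X]\!]=\mathbb E\int\rho_wX\,du$. Taking expectations in (10), and using Lemma 3 and (8), we get

$$c_1[\![(\rho-K)_+]\!]\le3K[\![\mathbf 1_{\rho>K}]\!]+\frac C{R^2}[\![\rho\,\mathbf 1_{\rho>K/6}]\!]+CK\sqrt n$$

for a constant $c_1>0$.

*Self-improvement.* Multiply by $\theta K^{\theta-1}$ and integrate over $1\le K\le n^{1/4}$. With $\rho_*=\min(\rho,n^{1/4})$, the integrand $(\rho-K)_+$ yields at least $\frac12\rho\rho_*^\theta-\rho$. Thus

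$$\Big(\frac{c_1}2-3\theta-\frac C{R^2}\Big)[\![\rho\rho_*^\theta]\!]\le c_1[\![\rho]\!]+Cn.$$

Fix $\theta$ small and $R$ large so that the factor on the left is at least $c_1/4$. For $n^{1/4}\ge8^{1/\theta}$ we have $[\![\rho]\!]\le8^{1/\theta}n+\frac18[\![\rho\rho_*^\theta]\!]$. All these quantities are finite, so $[\![\rho\rho_*^\theta]\!]\le Cn$.

Finally, when $|u-x_{(k)}|\le1$ we have $\kappa(u-x_{(k)})\ge c$ and $\rho(u)\ge c\nu_k$. The lemma follows. ∎

#### Step 6. Inversions between very different items

Let $\ell=\lambda\sqrt n$ be an integer with $2^{10}\le\lambda\le2\sqrt n$. Put $r=\lceil\sqrt{\lambda n}\rceil$, so that $2r\le\ell/8$. Define

$$Z=\sum_kw_k\,\#\{m:\ |\pi_m-\pi_k|\ge r,\ |x_{(m)}-x_{(k)}|\le2\}.$$

Take $K=\lambda^{1/4}$. By Lemma 4, the indices with $\nu_k>K$ contribute at most $CnK^{-\theta}$ to $\mathbb EZ$. The other indices contribute at most $nK$ to $Z$. They involve only pairs with $|m-k|\le K$, so they also contribute at most

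$$\frac2{r^2}\sum_{1\le j\le K}\sum_k(\pi_{k+j}-\pi_k)^2\le\frac{2K^3n^2}{r^2}\sum_kd_k^2.$$

Use the first of these bounds on rough lists and the second on smooth lists. By (8),

$$\mathbb EZ\le Cn\lambda^{-\theta/4}. \tag{11}$$

For $L\in[1,\infty]$, let $\psi_L(u)=L(1-e^{-u_+/L})$, with $\psi_\infty(u)=u_+$. Consider the $n^2$-Lipschitz function

$$H_L(x)=\sum_{j\ge i+r}\psi_L(x_j-x_i).$$

Let $u=x_j-x_i$ change by $v$, where $|v|\le2$. Whether or not there is a tie,

$$\psi_L(u+v)-\psi_L(u)\le\mathbf 1_{\{j\text{ is displayed above }i\}}\,e^{-u/L}\big(v-cv^2/L\big)+C|v|\,\mathbf 1_{|u|\le2}.$$

Let $\mathcal I$ be the set of position pairs $k<m$ with $\pi_k\ge\pi_m+r$. Let $I_L$ count those with $x_{(k)}-x_{(m)}\le L$. By Lemma 3, (3) and $\mathbb E_y|\hat g_k|\le w_k$,

$$\frac cL\,\mathbb E^\circ I_L\le\mathbb E\Lambda_L+C\,\mathbb EZ+C,\qquad \Lambda_L=\sum_{(k,m)\in\mathcal I}e^{-(x_{(k)}-x_{(m)})/L}\,(\hat G_k-\hat G_m). \tag{12}$$

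**Lemma 5.** *Every list has $\Lambda_L\le Cn$. Every smooth list has*

$$\Lambda_L\le Cnd_*,\qquad \Lambda_\infty\le C\sum_kd_k-cn\sum_kd_k^2\,\mathbf 1_{nd_k\ge6r}.$$

*Proof.* A monotone weight with values in $[0,1]$ is a nonnegative combination of indicators of intervals, with coefficients summing to at most $1$.

For fixed $m$, the terms $\hat G_k$ in $\Lambda_L$ have such a weight on $[1,m-1]$. We bound them by (4) with $a=\pi_m+r$. For fixed $k$, the terms $-\hat G_m$ have such a weight on $[k+1,n]$. We bound them by (5) with $a=\pi_k-r$. Values of $a$ outside $[1,n]$ give empty sums.

On a rough list, use (6) and decompose the monotone weight $w$ as well. Each of these $2n$ sums is then at most $C$. On a smooth list $\hat G=G$, and the error terms add up to at most $Cnd_*$.

For $L=\infty$, only the full intervals $[1,m-1]$ and $[k+1,n]$ occur. The first error term in (4) and (5) then vanishes, and the others add up to at most $C\sum_kd_k$.

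It remains to collect the negative terms. Fix $k$ with $nd_k\ge6r$. At least $nd_k/6$ labels $i$ lie in the middle third of the interval between $\pi_k$ and $\pi_{k+1}$. Such an item contributes $-cD_k(i+r)$ through (4) if its position exceeds $k$. Otherwise it contributes $-cD_k(i-r)$ through (5). In both cases $D_k(i\pm r)\ge d_k/6$. ∎

First take $L=\infty$ in (12). By Lemma 5, (8) and (11),

$$\mathbb E^\circ d_*^2\le(6r/n)^2+C/\sqrt n+C\lambda^{-\theta/4}\le C\lambda^{-\theta/4}.$$

Then take $L$ finite and use $\mathbb E^\circ d_*\le C\lambda^{-\theta/8}$. This gives

$$\mathbb E^\circ I_L\le CLn\lambda^{-\theta/8}. \tag{13}$$

#### Step 7. The upper bounds

Call a position *$\ell$-bad* if it belongs to at least $\ell/4$ inversions of length at most $\ell$. Let $X_\ell$ count these positions. Each of them belongs to at least $\ell/4-2r\ge\ell/8$ pairs of $\mathcal I$ of length at most $\ell$.

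At most $2\ell W/L$ positions have a position within distance $\ell$ whose score differs from theirs by more than $L$. Hence

$$X_\ell\le2\ell W/L+16I_L/\ell.$$

Choose $L=\ell\lambda^{\theta/16}$. Lemma 3, (8) and (13) give $\mathbb EX_\ell\le Cn\lambda^{-\theta/16}$.

If $(k,m)$ is an inversion, every position between $k$ and $m$ forms an inversion with one of them. So an inversion of length between $\ell/2$ and $\ell$ has an $\ell$-bad endpoint. Summing over $j\ge1$ with $2^j\ell\le2n$, we obtain

$$\mathrm{Del}_\ell\le\sum_jX_{2^j\ell},\qquad \mathrm{Inv}\le n\ell+\sum_j2^{j+1}\ell\,X_{2^j\ell}.$$

The first sum has expectation at most $Cn\lambda^{-\theta/16}$. With $\ell=\lceil2^{10}\sqrt n\rceil$, the second bound gives $\mathbb E\,\mathrm{Inv}\le Cn^{2-\theta/32}$. Both upper bounds follow with $\gamma=\theta/32$, since the bound on $\mathrm{Del}_\ell$ is trivial outside our range of $\lambda$.

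#### Step 8. The lower bounds

We may assume $\lambda\le1$. Now set $r=\lambda^{-1/3}$ and $L=r\ell$, and use

$$H(x)=\sum_{i<j\le i+r}\sqrt{L^2+(x_i-x_j)^2}.$$

Let $Z'$ count the pairs in this sum with $|x_i-x_j|\le L$. Each term is a convex, $1$-Lipschitz function of $x_i-x_j$, with second derivative at least $c/L$ on $[-3L,3L]$. Each item occurs in at most $2r$ terms.

On smooth lists, Lemma 1 gives $\sum_k|\hat G_k|\le C\sum_kd_k$. On rough lists, this sum is at most $n$. By Lemma 3, (3) and (8),

$$\frac cL\,\mathbb E^\circ Z'\le2r\,\mathbb E\sum_k|\hat G_k|+C\le Cr\sqrt n.$$

Let $i_1<i_2<\dots$ be the items that survive an optimal deletion. Whenever $x_{i_{t+1}}>x_{i_t}$, the two items form an inversion, so they are fewer than $\ell$ positions apart. These upward steps therefore total at most $\ell W$, and $\sum_t|x_{i_{t+1}}-x_{i_t}|\le3\ell W$.

At most $n/r$ steps raise the label by more than $r$. At most $3\ell W/L$ steps change the score by more than $L$. All other steps are counted by $Z'$. Thus

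$$n-\mathbb E\,\mathrm{Del}_\ell\le1+n\,\mathbb E\chi+Cn/r+Cr^2\ell\sqrt n\le Cn\lambda^{1/3},$$

where we used $\lambda\ge n^{-1/2}$.

Finally, a maximal family of disjoint inversions of length at least $\ell$ has at least $\mathrm{Del}_\ell/2$ members. Each has an endpoint in at least $\ell/2$ inversions, so $\mathrm{Inv}\ge\ell\,\mathrm{Del}_\ell/8$. Taking $\lambda$ to be a small constant gives $\mathbb E\,\mathrm{Inv}\ge cn^{3/2}$. This completes the proof of Theorem 2. ∎

## 4 Choice of the Cap and Compared Approaches

We report no experiments, so the comparisons below are analytical. The first two assume that there is no position bias. Put $V'=\sum_i(p_i-\bar p)^2$, where $\bar p$ is the mean click probability. By Assumption 1, $V'$ is of order $n$.

**Calibrating the cap.** Burashnikova et al. (2020) set $B$ to the mean number of blocks in the training data. By (2), this mean is $V+V'+O(1)$ for uniformly shuffled lists, which is safely within the range of Theorem 2. For lists produced by the loop of Theorem 2, it is $V+O(\sqrt n)$, by (2) and (8). Recalibrating on the system's own logs therefore moves the cap to the critical value and leaves no margin.

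**Truncating or discarding.** The text of that paper describes a second form of the cap, which discards a session with more than $B$ blocks entirely. A random initial list has $\mu_n=V+V'+o(n)$ with high probability, by bounded differences for random permutations. Suppose that

$$V+2\sqrt{n\log n}\le B\le V+V'-\varepsilon n.$$

With high probability, discarding then rejects every session for an exponentially long time, so nothing is learned. Truncating with the same cap sorts the list as in Theorem 2.

**All skip-above pairs.** Replace the block loss by $n^{-2}$ times the logistic loss summed over all pairs in which a skip lies above a click. Keep $\eta$, $T$ and the initial scores as in Theorem 2.

**Proposition 1.** *This rule has $\mathbb E\,\mathrm{Inv}(\pi)\ge\delta^2(n^2-1)/24-3/2$.*

*Proof.* Each position hands to each lower position an expected amount between $\frac12\delta^2\eta n^{-2}$ and $\eta n^{-2}$. The drift of $\sum_iis_i$ is therefore at least

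$$\eta n^{-2}\big(\delta^2(n^3-n)/12-2n\,\mathrm{Inv}(\pi)\big).$$

Every update has nonpositive inner product with $s$ and entries of size at most $\eta/n$. So $\|s^T\|_2^2\le n+T\eta^2/n$. By Cauchy–Schwarz, the drift averaged over the $T$ sessions is at most $(2n^2+n\eta\sqrt T)/T\le3\eta/n$. Comparing the two bounds proves the claim. ∎

## 5 Conclusion

When SAROS orders its own lists, its protection against bots has a critical level, equal to the variance of the number of clicks in a session. Below that level, part of the catalogue is locked in. Above it, the block rule sorts the list at resolution $\sqrt n$, although every update opposes the displayed order.

Several questions remain open. The scale $\sqrt n$ is sharp, but the expected number of inversions is located only between $n^{3/2}$ and $n^{2-\gamma}$. Under position bias, caps between $V_{\min}$ and $V_{\max}$ are not covered. The analysis also does not cover jointly trained user vectors, momentum, or click probabilities that vanish at the end of the list.
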